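# First-Order Bayes-Optimal Multi-Fidelity Tree Search for Gaussian Priors with Short Length Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity tree search usually ties fidelity to depth: large cells are evaluated cheaply and small cells accurately. We ask what the best coupling of fidelity and depth is. We answer this for multi-output Gaussian process priors with finitely many fidelities and length scales, under Gaussian observation noise. We work in the limit where the inverse length scales, the costs and the budget are powers of one large parameter, and the target is affordable. We determine the Bayes-optimal simple regret to first order by a finite-dimensional max–min formula. One tree search, given only the costs and the budget, attains it for every such prior.

The lower bound also constrains the order of the queries. Every finite sequence of fidelities is forced by some prior. For one two-fidelity co-kriging prior, MFDOO needs a budget of at least $\Lambda^{1.28-o(1)}$ to match what our algorithm achieves with budget $\Lambda$.

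## 1. Introduction

Suppose that an expensive function $f$ is to be maximized with the help of cheaper approximations. A policy spends a budget $\Lambda$ on evaluations, recommends a point $\hat x$, and incurs the *simple regret*
$$R_\Lambda=\sup_x f(x)-f(\hat x).$$

Sen et al. (2018) approached this problem with a hierarchical partition of the domain. Their algorithm MFDOO raises the fidelity as it descends the tree. They also observed that tree search often beats Gaussian process methods in experiments. Their work suggests two questions. How should fidelity depend on depth? Can a tree search that knows no statistical model compete with the best policy that knows the true one?

Worst-case rates do not settle either question. If bias $\epsilon$ costs $\epsilon^{-1/\alpha}$ and the near-optimality dimension is $d$, the minimax regret is $\Lambda^{-1/(d+1/\alpha)}$ up to logarithms (Fiegel et al., 2020). This rate corresponds to $\epsilon^{-d}$ evaluations at the single fidelity of bias $\epsilon$. It does not distinguish one way of combining fidelities from another.

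We study both questions under the Gaussian priors of multi-fidelity Bayesian optimization. We take finitely many fidelities and isotropic length scales. The inverse length scales, the costs and the budget $\Lambda=n^b$ are powers of a parameter $n\to\infty$, so the function has many basins. The following results hold under the assumptions of Section 3, which allow Matérn and squared exponential kernels with Gaussian noise. Our **main contributions** are:

(i) We show that the Bayes-optimal regret is
$$\big(V_\infty-V(b)+o(1)\big)\sqrt{2\log n},$$
where $V(b)$ and $V_\infty$ are values of explicit finite-dimensional problems. The covariances between fidelities are arbitrary and may change with the scale. The lower bound covers all adaptive policies, including those that know the prior.

(ii) We give a tree search, MFSieve, that attains this regret up to an arbitrarily small loss in the constant. It moves both up and down in depth and in fidelity, always running the test that is currently cheapest. A parallel version, MFPSieve, attains the exact constant without knowing the kernels, length scales, covariances or noise level.

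(iii) We show that no fixed order of fidelities is right. Two co-kriging priors that differ in one length scale force opposite orders, and the wrong order costs a power of the budget. On one of them MFDOO is suboptimal however it is tuned.

## 2. Related Work

Sen et al. (2018; 2019) built their algorithms on optimistic tree search (Munos, 2011; Grill et al., 2015). Fiegel et al. (2020) obtained minimax rates up to logarithms without knowledge of the bias. De Montbrun and Gerchinovitz (2024) characterized the cost of certified optimization up to lower-order factors. These works describe a fidelity by a uniform error bound. Our model also records the scale on which the error varies, and this is what determines the schedule.

Our priors belong to the linear model of coregionalization (Álvarez et al., 2012). Related multi-fidelity models appear in Kennedy and O'Hagan (2000), Kandasamy et al. (2016; 2017) and Song et al. (2019). The last three papers bound regret from above in terms of information gain. Wüthrich et al. (2021) study a large-domain regime like ours with one fidelity. Their guarantee is asymptotically tight for independent arms. We know of no earlier determination of the Bayes-optimal constant for multiscale multi-fidelity priors.

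The closest work in technique is that of Addario-Berry and Maillard (2018), who located the threshold for efficient search in the continuous random energy model. We borrow two of their ideas: revealing more than a query asks for, to create independence, and averaging over a cell to recover its coarse component. All their queries have the same cost, so the scheduling problem studied here does not arise.

Our $V_\infty$ is the ground-state formula of the generalized random energy model (Derrida, 1985; Bovier & Kurkova, 2004). The moment argument in Lemma 3 follows a method used for subgraph counts (Janson et al., 2004). MFPSieve combines parallel instances, as in Grill et al. (2015) and Sen et al. (2018), with enumeration in the manner of Levin (1973).

## 3. Problem Setting

Let $\mathcal X=[0,1]^D$ with the maximum norm $|\cdot|$. There are $M$ fidelities $f_1,\dots,f_M$, and the target is $f=f_M$. They are numbered by cost. No other order is assumed, so they may come from a multi-dimensional fidelity space.

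Throughout, $n\to\infty$ and $L=\log n$. All model parameters not written as functions of $n$ are fixed. "With high probability" (w.h.p.) means with probability tending to one.

**Costs and Observations:** A query $(x,z)$ costs $\lambda(z)=n^{c_z}$ and returns $f_z(x)$ plus independent $N(0,\eta^2)$ noise. The budget is $\Lambda=n^b$, where
$$0\le c_1\le\dots\le c_M<b.$$
A policy may be adaptive and randomized, and may depend on $n$. Its total cost must not exceed $\Lambda$.

**Prior:** Fix $0=a_0<a_1<\dots<a_H$ and let $\ell_h=n^{-a_h/D}$. The domain thus contains about $n^{a_h}$ cubes of side $\ell_h$. The fidelities form a centered Gaussian process with
$$\operatorname{Cov}\big(f_z(x),f_{z'}(x')\big)=\sum_{h=1}^H\Gamma_h(z,z')\,k_h\!\left(\frac{x-x'}{\ell_h}\right).\tag{1}$$
The $\Gamma_h$ are arbitrary positive semidefinite matrices, and we exclude the case $f\equiv0$.

Product kernels over fidelity and domain correspond to $H=1$. Autoregressive co-kriging is also included, provided that components with the same exponent $a_h$ share a kernel.

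### 3.1. Assumptions and Layers

**Assumption 1** (Kernels). *Each kernel has the form $k_h(u)=\int\phi_h(u+y)\phi_h(y)\,dy$ with $\int\phi_h^2=1$. For some $C,\kappa>0$ and all $r,u$,*
$$\int_{|y|>r}\phi_h^2\le Ce^{-r/C},\qquad 1-k_h(u)\le C|u|^\kappa.$$

Squared exponential kernels satisfy this with a Gaussian $\phi_h$. Matérn kernels satisfy it with a Bessel potential kernel.

**Assumption 2** (Noise). *Either $\eta>0$, or every $\phi_h$ has compact support.*

Both assumptions are in force throughout the paper.

Gram–Schmidt in order of cost gives $\Gamma_h=A_hA_h^\top$. Here $A_h$ is lower triangular, and a column vanishes whenever its diagonal entry does. Choose signs so that $\sigma_{h,z}:=A_h(M,z)\ge0$. With independent processes $G_{h,z}$ of covariance $k_h((x-x')/\ell_h)$, we can write
$$f_z=\sum_h f_z^{(h)},\qquad f_z^{(h)}=\sum_{z'\le z}A_h(z,z')G_{h,z'}.$$

A *layer* is a pair $j=(h(j),z(j))$ with $\sigma_j>0$. Let $J$ be the set of layers, so that $f=\sum_{j\in J}\sigma_jG_j$. Layer $(h,z)$ is the part of the target at scale $h$ that first becomes visible at fidelity $z$. By construction, each layer $j=(h,z)$ has a vector $u_j^*\in\mathbb R^z$ with
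$$G_j=\sum_{z'\le z}u^*_{j,z'}f^{(h)}_{z'}.\tag{2}$$

**Definition 1.** *A profile is a vector $e\in[0,\infty)^J$. For $S\subseteq J$ and $1\le h\le H$, put*
$$E_S(h)=\sum_{j\in S,\ h(j)\le h}e_j,\qquad d_h(S)=\min_{h\le q\le H}\{a_q-E_S(q)\},\qquad w_h(S)=d_h(S)-d_h(J).$$
*The profile is admissible if $E_J(h)\le a_h$ for all $h$. Its cost exponent is*
$$B(e)=\max_{S\subsetneq J}\ \min_{j\in J\setminus S}\big\{c_{z(j)}+w_{h(j)}(S)\big\}.$$
*Finally,*
$$V(b)=\max\Big\{\sum_j\sigma_j\sqrt{e_j}\ :\ e\text{ admissible},\ B(e)\le b\Big\},$$
*and $V_\infty$ is the same maximum without the constraint on $B$.*

Both feasible sets are compact and contain $0$. Since $a_q-E_S(q)=a_q-E_J(q)+E_{J\setminus S}(q)$, we have
$$E_{J\setminus S}(h)\le w_h(S)\le E_{J\setminus S}(H).\tag{3}$$

**Discussion:** A profile describes points with $G_j\ge\sqrt{2e_jL}$ in every layer. Informally, $n^{d_h(S)}$ cells of scale $h$ contain a point that meets the requirements in $S$. Thus $d_h(S)$ plays the role of a near-optimality dimension. After checking $S$, a search must keep $n^{w_h(S)}$ such cells for one of them to meet all requirements. Checking layer $j$ next therefore costs $n^{c_{z(j)}+w_{h(j)}(S)}$.

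The exponent $B$ is the bottleneck of the best ordering of the layers:
$$B(e)=\min_{(j_1,\dots,j_{|J|})}\ \max_i\big\{c_{z(j_i)}+w_{h(j_i)}(\{j_1,\dots,j_{i-1}\})\big\}.\tag{4}$$
Indeed, choosing the cheapest layer at each step never exceeds $B(e)$. Conversely, given an ordering and a set $S$, the first layer outside $S$ has all its predecessors in $S$, and $w_h$ is nonincreasing under inclusion.

## 4. Algorithms

Both algorithms use the dyadic partition of $\mathcal X$. The first takes as input a plan, which can be chosen from the prior. The second removes this input.

### 4.1. Algorithm with a known prior

A *plan* consists of:

- levels $0=s_0<s_1<\dots<s_{H'}$;
- branching exponents $0<\beta_h<s_h-s_{h-1}$;
- finitely many tests $(h,z,u,\theta)$, with $1\le h\le H'$, $u\in\mathbb R^z$ and $\theta\in\mathbb R$.

It is *rational* if all these numbers are rational.

A plan defines a subtree of the partition, called the *skeleton*. A level-$h$ cell is a dyadic cube of side $2^{-\lfloor s_h\log_2\Lambda/D\rfloor}$. The root is $\mathcal X$. Each skeleton cell of level $h-1$ is cut into $2^{D\lfloor\beta_h\log_2\Lambda/D\rfloor}$ equal cubes. Its children are the level-$h$ cells at the lowest corners of these cubes.

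Let $m_z(v)$ be the average of $\lceil\log\Lambda\rceil$ evaluations at fidelity $z$, taken at equally spaced points along the diagonal of the cell $v$. It is computed when first needed and then stored. A level-$h$ cell $v$ with parent $v^-$ *passes* the test $(h,z,u,\theta)$ if
$$\sum_{z'\le z}u_{z'}\big(m_{z'}(v)-m_{z'}(v^-)\big)\ge\theta\sqrt{2\log\Lambda}.\tag{5}$$
Averaging removes the finer scales, and subtracting the parent removes the coarser ones. The vector $u$ then isolates one layer.

**Algorithm 1** MFSieve: Multi-Fidelity Sieve

1. Arguments: a plan, $\lambda$, $\Lambda$.
2. Mark all skeleton leaves as alive. Call a cell alive if it contains an alive leaf.
3. While an unused test remains:
   - choose the unused test $(h,z,u,\theta)$ that minimizes $\lambda(z)\times\#\{\text{alive cells of level }h\}$;
   - apply it to these cells, and kill all leaves inside the cells that fail.
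4. Return the center of an alive leaf, or the center of $\mathcal X$ if there is none.

A failure at a coarse level kills fine cells. Failures at a fine level can also kill a coarse cell, by killing all its leaves. For this reason it can pay to postpone an expensive coarse test.

### 4.2. Algorithm without knowledge of the prior

Fix an enumeration of all rational plans.

**Algorithm 2** MFPSieve: Multi-Fidelity Parallel Sieve

1. Arguments: $\lambda$, $\Lambda$. Let $N=\lceil\log\Lambda\rceil$.
2. Run MFSieve with each of the first $N$ plans. An instance that is about to exceed cost $\Lambda/(2N)$ stops and returns the center of $\mathcal X$.
3. Evaluate each returned point once at fidelity $M$. Output the one with the largest observation.

Since $b>c_M$, the total cost is at most $\Lambda$ for large $n$.

**Remark 1.** Only evaluations are charged, and computation is free. The convergence proved for MFPSieve is not uniform over priors and may be very slow.

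## 5. Theoretical Results

We first state what MFSieve achieves. The proof is in Appendix B.

**Theorem 1.** *For every $\epsilon>0$ there are a rational plan and a number $\gamma'>0$, both independent of $n$, with the following property. W.h.p., Algorithm 1 spends at most $\Lambda^{1-\gamma'}$ and returns a point $\hat x$ with $f(\hat x)\ge(V(b)-\epsilon)\sqrt{2L}$.*

The converse describes how an arbitrary policy must approach its answer. Append a free final query $(\hat x,M)$ to its queries $(x_t,z_t)$, and put $r_h=\ell_hL^3$. The *contact time* of layer $j=(h,z)$ is
$$\tau_j=\min\{t:\ z_t\ge z,\ |x_t-\hat x|\le r_h\}.$$

**Theorem 2.** *Fix $\epsilon>0$ and any policy with budget $n^b$. W.h.p. there is an admissible profile $e$, depending on the outcome, such that:*

*(i) $f(\hat x)\le\big(\sum_j\sigma_j\sqrt{e_j}+\epsilon\big)\sqrt{2L}$;*

*(ii) whenever $S\subsetneq J$ and $j$ minimizes $\tau_j$ over $J\setminus S$, the fidelity $z$ used at time $\tau_j$ satisfies $c_z+w_{h(j)}(S)\le b$.*

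*In particular, $B(e)\le b$ and $f(\hat x)\le(V(b)+\epsilon)\sqrt{2L}$.*

The proof is in Appendix C. Together the two theorems give our main result, proved in Appendix D.

**Theorem 3.** *For every prior (1), under Assumptions 1 and 2 and for every $b>c_M$,*
$$\inf_{\text{policies}}\mathbb E R_\Lambda=\big(V_\infty-V(b)+o(1)\big)\sqrt{2\log n}.$$
*For Algorithm 2, $R_\Lambda/\sqrt{2\log n}\to V_\infty-V(b)$ in probability and in mean. Moreover, $\sup f/\sqrt{2\log n}\to V_\infty$ in the same senses.*

The budget needed for vanishing relative regret has a closed form when the variance does not concentrate on fine scales. Let $v_h=\Gamma_h(M,M)$ and $g_h=a_h-a_{h-1}$. Let
$$\mathsf R^2_{h,z}=v_h^{-1}\sum_{z'<z}\sigma_{h,z'}^2$$
be the fraction of the target's variance at scale $h$ that is explained by fidelities $1,\dots,z-1$.

**Corollary 1.** *Suppose that $v_h/g_h$ is positive and nonincreasing in $h$, as it is when $H=1$. Then, for $b>c_M$, expected regret $o(\sqrt L)$ is attainable if and only if*
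$$b\ge\max_{(h,z)\in J}\big\{c_z+g_h(1-\mathsf R^2_{h,z})\big\}.$$

For example, take one scale with $Q=n^{a_1}$ basins and one cheap model of correlation $\varrho\in(0,1)$ with the target. The critical budget is
$$\max\{\lambda(1)\,Q,\ \lambda(2)\,Q^{1-\varrho^2}\}.$$

**Comparison with Gaussian process methods:** Theorem 2 applies to every Gaussian process method, even one given the true prior. In this regime none of them improves on MFPSieve at first order. With a single layer, $V(b)/V_\infty=\min\{1,\sqrt{\log T/\log Q}\}$ for $T$ evaluations. This agrees with the ratio of Wüthrich et al. (2021) for independent arms.

**Comparison with Kometo (Fiegel et al., 2020):** Kometo is nearly minimax over classes defined by smoothness and bias bounds. MFPSieve is first-order optimal separately for each prior in (1). Neither guarantee implies the other.

## 6. Consequences for Fidelity Schedules

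We now apply Theorem 2 to explicit priors. All corollaries are proved in Appendix E.

### 6.1. A Rough Model with a Smooth Discrepancy

Let $G_{\rm s}$ and $G_{\rm r}$ be independent unit-variance processes with scale exponents $a_1=2$ and $a_2=2+g$. Take
$$f_1=G_{\rm r},\qquad f_2=G_{\rm r}+G_{\rm s},\qquad c_1=0,\qquad c_2=0.64.$$
There are two layers: the smooth, expensive layer ${\rm s}=(1,2)$ and the rough, cheap layer ${\rm r}=(2,1)$.

**Corollary 2.** *(i) Let $g=1$. Then $V(1)=1.6$. For every $b'<1.28$ there is $\epsilon>0$ with the following property. Any policy with budget $n^{b'}$ that makes all its cheap queries before its expensive ones has $f(\hat x)\le(1.6-\epsilon)\sqrt{2L}$ w.h.p. The same conclusion holds for MFDOO, and for MFPDOO with $O(\log\Lambda)$ instances, with any smoothness parameters and any bias function fixed in advance.*

*(ii) Let $g=0.14$. Then $V(1)=1.4$. For every $b'<1.48$ there is $\epsilon>0$ such that, for any policy with budget $n^{b'}$, w.h.p. either $f(\hat x)\le(1.4-\epsilon)\sqrt{2L}$ or $\tau_{\rm r}<\tau_{\rm s}$.*

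In (i), the optimal search chooses a large cell with the expensive fidelity and then searches inside it with the cheap one. This reverses the schedule of MFDOO.

In (ii), an optimal search must visit the fine neighborhood of its answer before making any expensive query in the coarse neighborhood. A single top-down pass that settles each scale before the next is therefore suboptimal too.

### 6.2. Every Schedule Occurs

**Corollary 3.** *Let $c_1<\dots<c_M<b$, and let $\omega_1,\dots,\omega_H$ be any finite sequence of fidelities. There are a prior of the form (1) and an $\epsilon>0$ with the following property. For any policy with budget $n^{b+\epsilon}$, w.h.p. either $f(\hat x)\le(V(b)-\epsilon)\sqrt{2L}$, or $\omega_1,\dots,\omega_H$ is a subsequence of the fidelities it uses, counting the appended query.*

Even with two fidelities, no fixed bound on the number of switches is compatible with optimality for all these priors.

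## 7. Conclusion

For Gaussian priors with finitely many short length scales, first-order optimal multi-fidelity optimization reduces to a bottleneck scheduling problem. A greedy search on a hierarchical partition solves it, and knowledge of the prior has no first-order value.

The results are asymptotic and hold in fixed dimension. They give no rate for the regret once $V(b)=V_\infty$, and we report no experiments. Finite-budget bounds, a continuum of fidelities, and components whose length scales have different exponents in different directions remain open.

## A. Localization

Realize the processes as
$$G_{h,z}(x)=\int\phi_h(x/\ell_h-y)\,W_{h,z}(dy),$$
with independent white noises $W_{h,z}$. A *block* is the restriction of one white noise to one unit cube of the integer grid. Distinct blocks are independent.

Let $U_h(x)$ be the union of the grid cubes whose index is within $\lceil L^2\rceil$ of the index of the cube containing $x/\ell_h$. Let $Y_{h,z}(x)$ be the same integral restricted to $U_h(x)$. For large $n$,
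$$|x-x'|>r_h/2\quad\Longrightarrow\quad U_h(x)\text{ and }U_h(x')\text{ share no cube}.\tag{6}$$

The variance of $Y_{h,z}(x)$ lies in $[1-o(1),1]$. Hence, for fixed $y\ge0$ and uniformly in $x$,
$$n^{-y-o(1)}\le\mathbb P\big(Y_{h,z}(x)\ge\sqrt{2yL}\big)\le n^{-y}.\tag{7}$$

**Lemma 1.** *There is a constant $C_0$ such that w.h.p., for all $h,z$:*

*(a) $\sup|G_{h,z}-Y_{h,z}|\le\exp(-L^{3/2})$;*

*(b) $|G_{h,z}(x)-G_{h,z}(x')|\le1$ whenever $|x-x'|\le\vartheta_h:=\ell_h\exp(-\sqrt L)$;*

*(c) $\sup|G_{h,z}|\le C_0\sqrt L$.*

*In addition, $\mathbb E\sup G_{h,z}^2=O(L)$.*

*Proof.* We use Dudley's bound and the Borell–TIS inequality (Adler & Taylor, 2007, Theorems 1.3.3 and 2.1.1) in the following form. Let $\xi$ be a centered Gaussian process on a cube of side at most one, with
$$\mathbb E(\xi_u-\xi_{u'})^2\le2C|u-u'|^\kappa,\qquad \mathbb E\xi_u^2\le s^2\le1.$$
Its entropy integral is $O(s\sqrt{1+\log(1/s)})=O(\sqrt s)$. Therefore it has a continuous version, and
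$$\mathbb P\big(\sup|\xi|>C'\sqrt s+sy\big)\le2\exp(-y^2/2),$$
where $C'$ depends only on $C,\kappa,D$.

Work in the coordinates $x/\ell_h$ and take $y=\sqrt{2(a_H+1)L}$.

For (a), take $\xi=G-Y$ on each grid cube. Its increments have variance no larger than those of $G$, and $s^2\le C\exp(-L^2/C)$.

For (c), take $\xi=G$ and $s=1$ on each grid cube.

For (b), use the cubes of original side $2\vartheta_h$ with corners in $\vartheta_h\mathbb Z^D$. Every relevant pair of points lies in one of them. Let $\xi$ be $G$ minus its value at the center, so that $s^2\le2C\exp(-\kappa\sqrt L)$.

In each case a union bound over $n^{a_h+o(1)}$ cubes proves the claim. Integrating the tail bound used for (c) over $y$ gives the moment estimate. ∎

## B. Proof of Theorem 1

Replacing $n$ by $n^b$ divides all exponents by $b$ and leaves $V(b)\sqrt{2L}$ unchanged. We may therefore assume $b=1$ and $\Lambda=n$.

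**Lemma 2.** *Consider a plan with $H$ levels and $a_h<s_h<a_{h+1}$ for $1\le h\le H$, where $a_{H+1}=\infty$. W.h.p., uniformly over $0\le h\le H$, level-$h$ cells $v$, points $x\in v$ and fidelities $z$,*
$$m_z(v)=\sum_{h'\le h}f_z^{(h')}(x)+O(1).$$

*Proof.* Draw the observation noise for every cell and fidelity in advance.

For $h'\le h$, the side of $v$ is less than $\vartheta_{h'}$. By Lemma 1(b), $f_z^{(h')}$ varies by $O(1)$ on $v$.

For $h'>h$, the sample points are more than $r_{h'}$ apart, because $s_h<a_{h'}$. Replace $G$ by $Y$ in these components, using Lemma 1(a). By (6), their average plus the averaged noise is a centered Gaussian of variance $O(1/L)$. There are $n^{O(1)}$ cells, so w.h.p. all these variables are $O(1)$. ∎

**Step 1: the plan.** Let $e$ attain $V(1)$. Put $p_0=0$ and $p_h=a_h-d_h(J)$. Then
$$p_h\ge E_J(h),\qquad 0\le p_h-p_{h-1}\le g_h.\tag{8}$$
The first inequality follows from the definition of $d_h$. For $h=1$ the second follows from admissibility. For $h\ge2$ it follows from $p_{h-1}=\max\{E_J(h-1),\,p_h-g_h\}$.

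Choose $\alpha\in(0,1)$ with $\sqrt\alpha\,V(1)>V(1)-\epsilon$. Choose $\gamma>0$ with
$$4\gamma<(1-\alpha)\min_hg_h,\qquad(2H+2)\gamma<(1-\alpha)(1-c_M).$$
Take rational $s_h$ and $\beta_h$ with
$$a_h<s_h<a_h+\gamma,\qquad \gamma<\beta_h-\alpha(p_h-p_{h-1})<2\gamma.$$
Then Lemma 2 applies, and (8) gives $s_{h-1}+\beta_h<a_h-\gamma$.

The skeleton cells of level $h$ lie at the corners of distinct dyadic cubes of a common side, which is at least $\ell_hn^{\gamma/D}$. Write $x_v$ for the center of $v$. By (6), the variables $Y_j(x_v)$ are independent as $j$ ranges over $J$ and $v$ over the skeleton cells of level $h(j)$.

Put $\delta=\gamma/(2|J|)$. For each layer $j$ use one test $(h(j),z(j),u_j,\theta_j)$. Here $\theta_j$ is rational with $\sqrt{\alpha e_j}<\theta_j<\sqrt{\alpha e_j+\delta}$, and $u_j$ is a rational approximation of $u_j^*$.

By (2) and Lemmas 1 and 2, the left side of (5) equals
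$$Y_j(x_v)+O\big(1+\|u_j-u_j^*\|_1\sqrt L\big).$$
Choose $u_j$ close enough to $u_j^*$. Then w.h.p., for all $j$ and $v$,
$$Y_j(x_v)\ge\sqrt{2(\alpha e_j+\delta)L}\ \Longrightarrow\ v\text{ passes test }j\ \Longrightarrow\ Y_j(x_v)\ge\sqrt{2\alpha e_jL}.\tag{9}$$
Call the first condition *strong* and the last *weak*. A deeper cell satisfies a condition if its ancestor at level $h(j)$ does.

**Step 2: a leaf survives.** Let $Z_h$ count the level-$h$ skeleton cells that satisfy all strong conditions with $h(j)\le h$, so $Z_0=1$. Given the earlier levels, $Z_h$ is a sum of independent indicators. By (7), its conditional mean is at least
$$Z_{h-1}\,n^{\beta_h-\sum_{j:\,h(j)=h}(\alpha e_j+\delta)-o(1)}.$$
By (8), the sum of the first $h$ of these exponents is at least
$$\alpha p_h+h\gamma-\alpha E_J(h)-\gamma/2-o(1)\ \ge\ \gamma/2-o(1).$$

A sum of independent indicators whose mean diverges exceeds half its mean w.h.p. Induction on $h$ therefore gives $Z_H>0$ w.h.p. By (9), a leaf counted by $Z_H$ is never killed.

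**Step 3: the cost.** Fix $S\subseteq J$ and a level $q$. Count the level-$q$ skeleton cells that satisfy the weak conditions for all $j\in S$ with $h(j)\le q$. By (7), the mean of this count is at most $n^{\alpha(p_q-E_S(q))+2H\gamma}$. By Markov's inequality, w.h.p. every such count is at most $n^\gamma$ times this bound.

Suppose that exactly the tests in $S$ have been used. For each $q\ge h$, every alive level-$h$ cell contains a counted level-$q$ cell. Since $d_q(J)\ge d_h(J)$,
$$\min_{q\ge h}\{p_q-E_S(q)\}\le\min_{q\ge h}\{a_q-E_S(q)\}-d_h(J)=w_h(S).$$
So at most $n^{\alpha w_h(S)+(2H+1)\gamma}$ level-$h$ cells are alive.

If $S\ne J$, then $B(e)\le1$ gives a layer $j\notin S$ with $w_{h(j)}(S)\le1-c_{z(j)}$. Its score in Algorithm 1 is at most
$$n^{c_{z(j)}+\alpha(1-c_{z(j)})+(2H+1)\gamma}\le n^{1-\gamma}.$$
The chosen test has no larger score, and it costs at most $2M\lceil L\rceil$ times its score. The total cost is thus at most $n^{1-\gamma/2}$ for large $n$.

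**Step 4: the value.** The returned leaf satisfies all weak conditions. Lemma 1(a,b) gives
$$f(\hat x)\ge\sum_j\sigma_j\sqrt{2\alpha e_jL}-O(1)=\sqrt\alpha\,V(1)\sqrt{2L}-O(1).\qquad∎$$

## C. Proof of Theorem 2

In this appendix, the level-$h$ cells are all the dyadic cubes with side in $(\vartheta_h/2,\vartheta_h]$. For large $n$ the levels are nested. There are $n^{a_h+o(1)}$ cells of level $h$, and at most $n^{o(1)}$ of them meet any ball of radius $r_h$.

For a point $x$, let $Y_j[x]$ be the value of $Y_j$ at the center of the level-$h(j)$ cell containing $x$. Use the same notation for cells of level at least $h(j)$.

Given a profile $e$, call $x$ *good for $j$* if $e_j=0$ or $Y_j[x]\ge\sqrt{2e_jL}$. For fixed $x$ this has probability at most $n^{-e_j}$. A level-$q$ cell is *$S$-good* if it is good for every $j\in S$ with $h(j)\le q$.

A policy could seek out cells with unusually many good descendants. The next lemma limits what it gains by doing so.

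**Lemma 3.** *Fix $e$, $S$, levels $h\le q$ and $\delta>0$. Put $\mu=a_q-E_S(q)-d_h(S)$. W.h.p., every level-$h$ cell contains at most $n^{\mu+\delta}$ cells of level $q$ that are $S$-good.*

*Proof.* Let $Z$ be the count in a fixed level-$h$ cell, and fix an integer $k$. Expand $\mathbb EZ^k$ as a sum over tuples $(y_1,\dots,y_k)$ of its level-$q$ cells.

Given $y_1,\dots,y_{m-1}$, assign a *type* to $y_m$. It is the largest $u\in\{h+1,\dots,q\}$ such that the level-$u$ ancestors of $y_m$ and of some earlier cell have centers within distance $r_u$. If there is no such $u$, the type is $h$. At most $n^{a_q-a_u+o(1)}$ cells have type $u$.

Let $y_m$ have type $u$. By (6), its conditions at levels greater than $u$ involve no block used by the conditions of the earlier cells. They also involve distinct white noises. So requiring $y_m$ to be $S$-good multiplies the probability by at most $n^{-(E_S(q)-E_S(u))}$.

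Summing over $y_m$ therefore multiplies the bound by at most
$$\sum_{u=h}^qn^{(a_q-E_S(q))-(a_u-E_S(u))+o(1)}\le n^{\mu+o(1)}.$$
Hence $\mathbb EZ^k\le n^{k\mu+o(1)}$, and $\mathbb P(Z>n^{\mu+\delta})\le n^{-k\delta+o(1)}$. Take $k>a_h/\delta$ and sum over the level-$h$ cells. ∎

**Step 1: localized observations.** Replace every $G_{h,z}$ by $Y_{h,z}$ in the answers given to the policy. If all $\phi_h$ have compact support, this changes nothing for large $n$.

Otherwise $\eta>0$. Condition on white noises satisfying Lemma 1(a). There are at most $n^b$ paid queries. By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is
$$O\big(n^b\exp(-2L^{3/2})/\eta^2\big)=o(1).$$
By Pinsker's inequality, the joint laws of the white noises and the transcript are $o(1)$ apart in total variation. It suffices to treat the localized experiment.

Say that a query $(x,z)$ *reads* the blocks of $W_{h,z'}$ in $U_h(x)$, for all $h$ and all $z'\le z$. Its answer depends only on these blocks and on the observation noise.

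**Step 2: the profile.** Choose $\gamma>0$ with $\sqrt\gamma\sum_j\sigma_j<\epsilon$. For each point $x$, define
$$e_j(x)=\gamma\left\lfloor\frac{\max(Y_j[x],0)^2}{2L\gamma}\right\rfloor.$$
Under the profile $e(x)$, the point $x$ is good for every layer. By Lemma 1, w.h.p. all the $e(x)$ lie in a fixed finite set $\mathcal G$, and
$$f(x)\le\Big(\sum_j\sigma_j\sqrt{e_j(x)}+\epsilon\Big)\sqrt{2L}\qquad\text{for all }x.\tag{10}$$

If $e\in\mathcal G$ has $E_J(h)>a_h$, the expected number of $J$-good level-$h$ cells is at most $n^{a_h-E_J(h)+o(1)}=o(1)$. So w.h.p. every $e(x)$ is admissible. The profile $e(\hat x)$ therefore satisfies (i).

**Step 3: first contact.** Fix $e\in\mathcal G$, a set $S\subsetneq J$, a layer $j\notin S$ and a fidelity $z$. Write $h=h(j)$ and suppose that $c_z+w_h(S)>b$. Let $\mathcal A$ be the event that:

- $e(\hat x)=e$;
- $j$ minimizes the contact time over $J\setminus S$;
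- the query at time $\tau_j$ has fidelity $z$.

There are finitely many choices of $(e,S,j,z)$. To prove (ii), it suffices to show that $\mathbb P(\mathcal A)\to0$.

Choose $q\ge h$ with $d_h(J)=a_q-E_J(q)$, and choose $0<\delta<c_z+w_h(S)-b$. Let $\mathcal B$ be the event of Lemma 3 for these parameters.

Let $\mathcal F_t$ be generated by the policy's random seed, all observation noises, all white noises except those indexed by $J\setminus S$, and the blocks read before time $t$. Both $\mathcal B$ and query $t$ are $\mathcal F_t$-measurable. Each query is chosen from information already revealed. Hence, given $\mathcal F_t$, the unread blocks of the remaining white noises are independent and have their original laws.

Call a level-$q$ cell $y$ a *candidate at time $t$* if:

- its level-$h$ ancestor meets the ball of radius $r_h$ about $x_t$;
- it is $S$-good;
- for every $i\in J\setminus S$ with $h(i)\le q$, no block defining $Y_i[y]$ was read before time $t$.

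The set of candidates is $\mathcal F_t$-measurable. On $\mathcal B$ it has at most $n^{\mu+\delta+o(1)}$ members. Given $\mathcal F_t$, each candidate is $J$-good with probability at most $n^{-(E_J(q)-E_S(q))}$. By the choice of $q$,
$$\mu-E_J(q)+E_S(q)=d_h(J)-d_h(S)=-w_h(S).$$
So on $\mathcal B$, the conditional probability that some candidate at time $t$ is $J$-good is at most $n^{-w_h(S)+\delta+o(1)}$.

On $\mathcal A$, the level-$q$ cell containing $\hat x$ is a $J$-good candidate at time $\tau_j$. Only the third condition needs checking. For $i\in J\setminus S$ we have $\tau_i\ge\tau_j$. So every earlier query either has fidelity below $z(i)$ or is more than $r_{h(i)}$ away from $\hat x$. In the first case it does not read $W_i$. In the second it is more than $r_{h(i)}/2$ away from the center of the level-$h(i)$ cell of $\hat x$, and (6) applies.

At most $n^{b-c_z}+1\le2n^{b-c_z}$ queries have fidelity $z$. Summing the conditional bounds over these queries gives
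$$\mathbb P(\mathcal A)\le\mathbb P(\mathcal B^c)+n^{b-c_z-w_h(S)+\delta+o(1)}\longrightarrow0.$$
This proves (ii). The fidelity used at time $\tau_j$ is at least $z(j)$, so (ii) implies $B(e(\hat x))\le b$. ∎

## D. Proof of Theorem 3

Step 2 of Appendix C applies to all points. It gives $\sup f\le(V_\infty+\epsilon)\sqrt{2L}$ w.h.p. By (3), every admissible profile has $B(e)\le c_M+a_H$. Theorem 1, applied with this budget exponent, gives $\sup f\ge(V_\infty-\epsilon)\sqrt{2L}$ w.h.p.

Now fix $b$ and $\epsilon$. For large $n$, the plan of Theorem 1 is among the first $N$ plans, and $\Lambda^{1-\gamma'}\le\Lambda/(2N)$. So w.h.p. some instance returns a point of value at least $(V(b)-\epsilon)\sqrt{2L}$.

The $N$ final observations have errors $O(\sqrt{\log N})=o(\sqrt L)$ w.h.p., so the selection loses only $o(\sqrt L)$. Together with Theorem 2, this shows that $f(\hat x)/\sqrt{2L}\to V(b)$ in probability for Algorithm 2.

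By Lemma 1, $\sup|f|/\sqrt L$ has a bounded second moment. Both limits therefore hold in mean. For the same reason, Theorem 2 gives $\limsup\mathbb Ef(\hat x)/\sqrt{2L}\le V(b)$ for every sequence of policies. ∎

## E. Proofs of the Corollaries

**Proof of Corollary 1.** Put $\mu_h=\sqrt{v_h/g_h}$ and $\mu_{H+1}=0$. For each layer,
$$\sigma_j\sqrt{e_j}\le\frac{\sigma_j^2}{2\mu_{h(j)}}+\frac{\mu_{h(j)}e_j}{2},$$
with equality only at $e_j^*=\sigma_j^2/\mu_{h(j)}^2$. For admissible $e$, summation by parts gives
$$\sum_j\mu_{h(j)}e_j=\sum_h(\mu_h-\mu_{h+1})E_J(h)\le\sum_h(\mu_h-\mu_{h+1})a_h.$$
The profile $e^*$ has $E_J(h)=a_h$ for all $h$, so it attains equality in both bounds. It is therefore the unique maximizer for $V_\infty$. Consequently $V(b)=V_\infty$ if and only if $b\ge B(e^*)$.

For $e^*$ we have $w_h(S)=E_{J\setminus S}(h)$. Given $S$, let $(h,z)$ be the lexicographically first layer outside $S$. Then
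$$c_z+w_h(S)\le c_z+\sum_{z'\ge z}e^*_{h,z'}=c_z+g_h(1-\mathsf R_{h,z}^2).$$
Conversely, for $(h,z)\in J$ take $J\setminus S=\{(h,z')\in J:z'\ge z\}$. The minimum in Definition 1 then equals the right side. So $B(e^*)$ is the stated maximum, and Theorem 3 concludes the proof. ∎

**Proof of Corollary 2.** Definition 1 gives
$$w_1(\emptyset)=e_{\rm s}+(e_{\rm r}-g)^+,\qquad w_2(\emptyset)=e_{\rm s}+e_{\rm r},\qquad w_1(\{{\rm r}\})=e_{\rm s},\qquad w_2(\{{\rm s}\})=e_{\rm r}.$$
By (4), $B(e)\le1$ if and only if one of the following holds:

- $e_{\rm s}+(e_{\rm r}-g)^+\le0.36$ and $e_{\rm r}\le1$;
- $e_{\rm s}+e_{\rm r}\le1$ and $e_{\rm s}\le0.36$.

All such profiles are admissible. For $g=1$ the optimum is $(e_{\rm s},e_{\rm r})=(0.36,1)$, with value $1.6$. For $g=0.14$ the first case has $e_{\rm s}+e_{\rm r}\le0.5$ and value at most $1$. The second has optimum $(0.36,0.64)$, with value $1.4$.

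Increasing $b'$ if necessary, assume $b'>0.64$. Let $e$ be the profile given by Theorem 2 with budget $n^{b'}$ and a sufficiently small error term.

*(i)* Suppose the query at time $\tau_{\rm r}$ is cheap. It precedes all expensive queries, so $\tau_{\rm r}<\tau_{\rm s}$. Taking $S=\emptyset$ gives $e_{\rm s}+e_{\rm r}\le b'$.

If that query is expensive, the sets $S=\{{\rm s}\}$ and $S=\{{\rm r}\}$ give $e_{\rm r},e_{\rm s}\le b'-0.64$. In both cases
$$\sqrt{e_{\rm s}}+\sqrt{e_{\rm r}}\le\max\big\{\sqrt{2b'},\ 2\sqrt{b'-0.64}\big\}<1.6.$$

MFDOO expands the leaf with the largest observed value plus a bonus that depends only on depth, with ties broken in a fixed order. Its fidelity is nondecreasing in depth. Consider the leaves whose children would be evaluated cheaply. Their indices depend only on cheap answers, and their set changes only when one of them is expanded.

The cheap queries of MFDOO therefore form an initial segment of a sequence determined by cheap answers alone. Another policy can make the first $\lfloor n^{b'}\rfloor$ queries of this sequence, or all of them if there are fewer, and then simulate MFDOO with expensive queries only. Doing this for $O(\log\Lambda)$ instances costs $n^{b'+o(1)}$. The bound above applies with any exponent strictly between $b'$ and $1.28$.

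*(ii)* If $\tau_{\rm s}\le\tau_{\rm r}$, taking $S=\emptyset$ gives $0.64+e_{\rm s}+(e_{\rm r}-0.14)^+\le b'$. Hence $e_{\rm s}+e_{\rm r}\le b'-0.5$, and
$$\sqrt{e_{\rm s}}+\sqrt{e_{\rm r}}\le\sqrt{2b'-1}<1.4.\qquad∎$$

**Proof of Corollary 3.** Let $a_h=hb$ and $f_z=\sum_{h:\,\omega_h\le z}G_h$, with independent unit-variance processes $G_h$ at scale $h$. There is one layer $(h,\omega_h)$ per scale, which we label $h$. Put $e_h^*=b-c_{\omega_h}>0$.

The profile $e^*$ is admissible. Since $e_h^*\le g_h$, it has $w_h(S)=E_{J\setminus S}(h)$. The ordering $1,\dots,H$ in (4) then gives $B(e^*)\le b$. Hence $V(b)\ge\sum_h\sqrt{e_h^*}$.

Apply Theorem 2 with budget $n^{b+\epsilon}$, and suppose that $f(\hat x)>(V(b)-\epsilon)\sqrt{2L}$. Taking $S=J\setminus\{h\}$ and using (3) gives $e_h\le e_h^*+\epsilon$ for every $h$. Also $\sum_h\sqrt{e_h}\ge\sum_h\sqrt{e_h^*}-2\epsilon$. It follows that $e_h\ge e_h^*-\epsilon'$ for every $h$, where $\epsilon'\to0$ as $\epsilon\to0$.

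Fix $i$, and let $j$ minimize the contact time over $\{i,\dots,H\}$. Let $z\ge\omega_j$ be the fidelity used at time $\tau_j$. Theorem 2(ii) with $S=\{1,\dots,i-1\}$, together with (3), gives
$$c_z+e_i+\dots+e_j\le b+\epsilon.$$
If $j>i$, the left side is at least $b+(b-c_M)-2\epsilon'$, which is impossible for small $\epsilon$. So $i$ is the unique minimizer.

The same inequality now gives $c_z-c_{\omega_i}\le\epsilon+\epsilon'$. The costs are distinct, so $z=\omega_i$ for small $\epsilon$. Thus $\tau_1<\dots<\tau_H$, and the fidelities used at these times are $\omega_1,\dots,\omega_H$. ∎
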